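\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\game}[1]{\mathcal{G}_{#1}}

\title{\LARGE\bf The Value of Exaggeration in the Eater and the Mover Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Eater and the Mover game, a Mover walks on an obstacle-free grid to a goal known only to itself, while an Eater watches and consumes one unit of resource per step from the candidate goals.
With two candidates, exaggeration (stepping away from the true goal and toward a fake one) is known to gain nothing against an Eater that maximizes its worst-case consumption.
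We study $k$ candidates and an Eater that may divide its unit freely among them.
For $k\le3$ exaggeration still gains nothing, and we give the value in closed form.
For $k=4$ we exhibit an equilibrium in which the Mover exaggerates and strictly lowers the Eater's payoff.
Our main theorem states that, in every fixed dimension of at least two, the largest factor by which exaggeration lowers the Eater's equilibrium payoff, over all placements of $k$ goals, is $(\frac12+o(1))\log_2k$.
The same threshold and the same law hold when the Eater instead maximizes expected consumption under a prior, with the largest factor taken over priors as well.
\end{abstract}

\section{Introduction}
An agent that is being watched can protect its destination in two ways.
It can make moves that suit several destinations at once, which is called \emph{ambiguity}, or it can head for a decoy, which is called \emph{exaggeration}.
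Both are standard tools against an observer with a prescribed inference rule~\cite{dragan,masters,savas}.
Their worth is less clear when the observer expects to be deceived and acts accordingly, because a detour gives such an observer more time to act.

Rostobaya \emph{et al.}~\cite{eater} introduced the Eater and the Mover game to study this question.
They solved it for two goals on the planar grid and found that ambiguity pays but exaggeration does not.
They attributed the latter to the observer's worst-case objective, and raised the problem of identifying the settings in which deception occurs.
A Bayesian version with two types has since been solved on weighted graphs~\cite{bayes}, where the less likely type need not follow a shortest path.
A related game with many goals, in which the allocating player is the informed one, can be solved by a linear program on its game tree~\cite{drag}.
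These works do not say whether exaggeration ever pays on the open grid, or how much it can pay.

We answer both questions by comparing the game with a copy in which exaggeration is forbidden.
The comparison is related to a classical one in network design, between minimum Steiner trees and trees made of shortest paths.
The logarithmic gap between such trees, the use of points on an antidiagonal to exhibit it, and the idea of merging pairs of points along a path all come from that literature~\cite{rao,elkin,salt}.
Results for trees do not settle the game, however, because the Mover can randomize and thereby outperform every tree.
A lower bound needs a strategy for the Eater.
A sharp upper bound needs a way to straighten a randomized strategy without first rounding it to trees at a constant-factor loss.

This paper contributes:
(i) the solution of the game with up to three goals, where exaggeration is useless;
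(ii) an explicit equilibrium with four goals, where it is strictly useful; and
(iii) the law $(\frac12+o(1))\log_2k$ for the largest possible gain from exaggeration with $k$ goals on a grid of fixed dimension at least two.
In particular, a worst-case objective does not by itself protect an observer from exaggeration, even up to a constant factor.

\section{Problem Formulation}
We take the game of~\cite{eater} with $k$ distinct goals $g_1,\dots,g_k\in\Z^n\setminus\{0\}$.
We write $|z|$ for the 1-norm, which is used for all distances, and $\Delta$ for the probability simplex in $\mathbb{R}^k$.
The game in which $g_i$ is the true goal is denoted by $\game{i}$.

\paragraph*{States}
The Mover's position is $p(t)\in\Z^n$, with $p(0)=0$.
The vector $\bb(t)\in\mathbb{R}_{\ge0}^k$ records the consumption at each goal.
Its initial value is $\bb=(b_1,\dots,b_k)$.

\paragraph*{Actions}
In each round the Mover steps to one of its $2n$ neighbors.
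The Eater then picks $\mathbf a(t)\in\Delta$, and $\bb(t+1)=\bb(t)+\mathbf a(t)$.

\paragraph*{Terminal condition}
The game $\game{i}$ ends at the first time $T$ with $p(T)=g_i$, after the Eater has answered the last move.
Visiting a fake goal has no effect.

\paragraph*{Information structure}
Both players know the goal locations and observe all past actions.
Only the Mover knows $i$.

\paragraph*{Strategy sets}
A \emph{history} $\sigma$ is a walk from the origin with at least one step, and $p(\sigma)$ is its endpoint.
An Eater strategy $\pi^E$ maps histories to $\Delta$.
A Mover strategy $\pi^M=(\pi^M_1,\dots,\pi^M_k)$ may use the whole past and may randomize, and $\pi^M_i$ must reach $g_i$ with probability one.\footnote{In~\cite{eater} strategies are deterministic and use only the current state and the last move, and the Eater eats whole or half units. For two goals our larger strategy sets give the same value; see Rem.~\ref{rem:two}.}

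\paragraph*{Objective functions}
In $\game{i}$ the Mover minimizes $J_i(\pi^M_i,\pi^E)=\mathbb{E}[b_i(T)]$.
The Eater maximizes $J^E=\min_iJ_i$.
We use the equilibrium concept of~\cite{eater}.

\begin{definition}[Equilibrium]
A pair $(\pi^{M*},\pi^{E*})$ is an equilibrium if $\pi_i^{M*}$ minimizes $J_i(\cdot,\pi^{E*})$ for every $i$, and $\pi^{E*}$ maximizes $J^E(\pi^{M*},\cdot)$.
\end{definition}

The \emph{worst-case value} and the \emph{Bayesian value} for a prior $q\in\Delta$ are
\begin{equation*}
W=\sup_{\pi^E}\min_i\inf_{\pi^M_i}J_i,\qquad
U(q)=\sup_{\pi^E}\sum_iq_i\inf_{\pi^M_i}J_i .
\end{equation*}
We will see in Lem.~\ref{lem:red} that $W$ is the Eater's payoff in every equilibrium.

\section{Main Results}

\subsection{Preliminary Analysis}
Every move changes the distance to each goal by exactly one, so there are three kinds of moves.

\begin{definition}[Exaggeration]
In $\game{i}$, a move is \emph{direct} if it approaches $g_i$.
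It is an \emph{exaggeration} if it recedes from $g_i$ and approaches some other goal.
It is a \emph{retreat} if it recedes from all goals.
\end{definition}

For $k=2$ an exaggeration is exactly what~\cite{eater} calls an explicit move toward the fake goal.
The \emph{restricted game} is the game in which exaggerations are forbidden.
We denote its values by $W^\circ$ and $U^\circ(q)$.
Clearly $W\le W^\circ$ and $U\le U^\circ$.

\begin{definition}[Gain]
The gain $\Gamma_n(k)$ is the supremum of $W^\circ/W$ over all games on $\Z^n$ with at most $k$ goals and any $\bb\ge0$.
The Bayesian gain $\Gamma^{B}_n(k)$ is the supremum of $U^\circ(q)/U(q)$ over the same games and all priors.
\end{definition}

Both games reduce to routing problems.
Let $K$ be the bounding box of the origin and the goals.
Let $\Omega_i$ be the set of self-avoiding walks in $K$ from $0$ to $g_i$, and let $\Omega_i^\circ\subseteq\Omega_i$ consist of the shortest paths.

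\begin{definition}[Plan]
A plan assigns to each $i$ a probability distribution on $\Omega_i$.
Let $\mu_i(\sigma)$ be the probability that the $i$-th walk begins with $\sigma$.
For weights $q\in\mathbb{R}^k_{\ge0}$, the cost of the plan is
\begin{equation}\label{eq:cost}
\sum_\sigma\max_i\,q_i\mu_i(\sigma).
\end{equation}
The least cost of a plan is $V(q)$, and the least cost of a plan supported on the sets $\Omega_i^\circ$ is $V^\circ(q)$.
\end{definition}

The next lemma is the usual minimax argument for games with one informed player~\cite{aumann}, preceded by a reduction to finitely many walks.

\begin{lem}[Reduction]\label{lem:red}
We have $U(q)=q\cdot\bb+V(q)$ and $W=\min_{q\in\Delta}U(q)$.
An equilibrium exists, and every equilibrium has $J^E=W$.
The same statements hold in the restricted game with $U^\circ$, $V^\circ$ and $W^\circ$.
\end{lem}

\begin{proof}
Suppose that an action $\mathbf a(\sigma)$ is prescribed for each self-avoiding history in $K$.
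We extend this prescription so that no allowed walk to $g_i$ is better for the Mover than the best walk in $\Omega_i$, or in $\Omega_i^\circ$ for the restricted game.
The Eater maintains a virtual walk.
Whenever the virtual walk grows by one step and becomes $\sigma$, the Eater plays $\mathbf a(\sigma)$.
At other times it plays arbitrarily.

In the unrestricted game, the virtual walk is obtained by projecting the Mover's position onto $K$ and erasing loops as they form.
At termination it belongs to $\Omega_i$, and each of its initial segments was created in a different round.

In the restricted game, let $v$ be the virtual position.
A move in coordinate $c$ is copied if and only if $v_c=p_c$ before the move and the move is not a retreat.
This rule does not depend on $i$.
Let $[\ell_c,r_c]$ be the range of the $c$-th coordinates of the goals.
By induction, at all times
\[
p_c=v_c,\quad\text{or}\quad p_c>v_c\ge r_c,\quad\text{or}\quad p_c<v_c\le\ell_c .
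\]
Hence $p=g_i$ forces $v=g_i$.
Every copied move is direct for $p$, and so also for $v$.
The virtual walk therefore ends as a member of $\Omega_i^\circ$.

In both cases the virtual walk equals the real one when the Mover follows a plan.
It thus suffices to consider plans, and we treat the two games together.
Against a plan,
\[
\sum_iq_iJ_i=q\cdot\bb+\sum_\sigma\sum_iq_i\mu_i(\sigma)a_i(\sigma),
\]
and the maximum of the last sum over $\mathbf a$ is \eqref{eq:cost}.
The minimax theorem gives the formula for $U(q)$.
Applying it with the minimizer choosing both $i$ and the walk gives $W=\min_qU(q)$, together with a saddle point $(\mathbf a^*;q^*,\mu^*)$.

Let the Eater use the extension of $\mathbf a^*$.
Let the Mover use $\mu_i^*$ if $q_i^*>0$, and a best response otherwise.
This Eater ensures $J_i\ge W$ for all $i$, and this Mover ensures $\sum_iq_i^*J_i\le W$, so the pair is an equilibrium.
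In any equilibrium, $J^E\le W$ because the Mover best responds, and $J^E\ge W$ because the Eater could switch to the extension of $\mathbf a^*$.
\end{proof}

\begin{rem}\label{rem:tree}
Suppose that $\bb=0$ and that a tree of $L$ grid edges contains the origin and all goals.
A Mover that follows the tree produces at most $L$ histories in the $k$ games together, so $\sum_iJ_i\le L$ against every Eater.
Hence $W\le U(q)\le L/k$ for the uniform prior $q$.
\end{rem}

A \emph{cut} is a hyperplane $z_c=j+\frac12$ with $j\in\Z$.
Every move crosses exactly one cut.

\begin{definition}[Joint Distance]\label{def:F}
Let $k\le3$.
For $x\in\Z^n$ and a nonempty set $A$ of goal indices, let $\nu_A(x)$ be the number of cuts that separate $x$ from the goals in $A$ and from no other goal.
Put $P_x(S)=\sum_{A\cap S\ne\emptyset}\nu_A(x)$.
Define $F_x(S)=P_x(S)$ if $|S|\le2$, and for $S=\{1,2,3\}$ define
\begin{equation*}
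F_x(S)=P_x(S)+\min\Big\{\alpha-\max(\nu_{12},\nu_{13},\nu_{23}),\ \frac\alpha2\Big\},
\end{equation*}
where $\alpha=\nu_{12}+\nu_{13}+\nu_{23}$, all evaluated at $x$.
\end{definition}

\subsection{The Gain from Exaggeration}

\begin{theorem}[Threshold]\label{thm:few}
If $k\le3$, then in every dimension and for every $\bb\ge0$ we have $U(q)=U^\circ(q)$ for all priors, and
\begin{equation}\label{eq:value}
W=W^\circ=\min_{S\ne\emptyset}\frac{F_0(S)+\sum_{i\in S}b_i}{|S|}.
\end{equation}
On $\Z^2$ there is a game with four goals and $\bb=0$ for which $W=\frac74$ and $W^\circ=2$.
It has a deterministic equilibrium in which the Mover exaggerates, and $U(q)<U^\circ(q)$ for the uniform prior.
\end{theorem}

\begin{proof}
The first part is Lem.~\ref{lem:three} and the second is Lem.~\ref{lem:four}.
\end{proof}

\begin{rem}\label{rem:two}
For $k=2$, put $c_i=b_i+|g_i|$.
Then \eqref{eq:value} equals $\min\{c_1,c_2,\frac12(c_1+c_2-\nu_{12}(0))\}$.
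Since $\nu_{12}(0)$ is the number of ambiguous moves on a shortest path, this is the Eater's payoff in~\cite[Thm.~2]{eater}.
\end{rem}

\begin{theorem}[Logarithmic Law]\label{thm:main}
For each $n\ge2$ there is a constant $\kappa_n$ such that, for all $k\ge4$,
\begin{align*}
\tfrac12\log_2k-\log_2\log_2k-1&\le\Gamma_n(k)\le\Gamma^B_n(k)\\
&\le\tfrac12\log_2k+\kappa_n\frac{\log_2k}{\log_2\log_2k}.
\end{align*}
\end{theorem}

\begin{proof}
There are three steps, two of which are carried out in Sec.~\ref{sec:proofs}.
Let $\rho$ denote the claimed upper bound.

Step I: Every plan can be replaced by a plan of shortest paths at no more than $\rho$ times the cost, so $V^\circ\le\rho V$ (Lem.~\ref{lem:upper}).
Since $\bb\ge0$ and $\rho\ge1$, Lem.~\ref{lem:red} gives $U^\circ\le\rho U$.

Step II: If $q$ minimizes $U$, then $W^\circ/W\le U^\circ(q)/U(q)$ by Lem.~\ref{lem:red}.
Hence $\Gamma_n(k)\le\Gamma_n^B(k)$.

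Step III: For each $N\ge2$ there is a game with at most $N^22^N$ goals and $W^\circ/W\ge(N-1)/2$ (Lem.~\ref{lem:lower}).
Take $N=\lfloor\log_2k-2\log_2\log_2k\rfloor$.
If $N\ge2$, then $N^22^N\le k$ and the lower bound follows.
If $N<2$, the claimed lower bound is negative.
\end{proof}

The upper bound applies to every placement of the goals, every prior and every initial consumption.
The lower bound is attained in the plane with $\bb=0$.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Routing Along Shortest Paths}
A \emph{box} $Q$ is a nonempty product of finite integer intervals.
Its \emph{gate} $\gamma(Q)$ is its point closest to the origin, and $h(Q)=|\gamma(Q)|$.
Equivalently, $h(Q)$ is the number of cuts that separate $Q$ from the origin.
Checking each coordinate shows that $\gamma(Q)$ lies on a shortest path from $0$ to each point of $Q$.
In particular, if $Q'\subseteq Q$, then
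\begin{equation}\label{eq:gate}
|\gamma(Q')-\gamma(Q)|=h(Q')-h(Q)\le\operatorname{diam}Q .
\end{equation}

Given a source $z$ and a finite list of targets with weights $w\ge0$, let $\Phi(z;w)$ be the least cost \eqref{eq:cost} of random shortest paths from $z$ to the targets.
Thus $V^\circ(q)=\Phi(0;q)$.
We write $\one_S$ for unit weights on a set $S$ of targets.

\begin{lem}[Routing]\label{lem:route}
The following hold.
\begin{itemize}
\item[(a)] $\Phi(z;w)$ is nondecreasing, positively homogeneous and subadditive in $w$.
\item[(b)] Partition the targets into groups. Suppose each group $G$ has a waypoint $z_G$ that lies on a shortest path from $z$ to each of its targets. Give $z_G$ the weight $\bar w_G=\max_{j\in G}w_j$. Then
\[\Phi(z;w)\le\Phi(z;\bar w)+\sum_G\Phi(z_G;w|_G).\]
\item[(c)] Consider a rooted tree of boxes, each contained in its parent, and give the edge from $Q$ to its child $Q'$ the length $h(Q')-h(Q)$. Unit weights can be routed from the gate of the root to the gates of all the boxes at a cost no larger than the total length.
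\end{itemize}
\end{lem}

\begin{proof}
(a) Only subadditivity needs an argument.
For weights $w'+w''$, let target $j$ use its optimal distributions for $w'$ and $w''$ with probabilities proportional to $w_j'$ and $w_j''$.

(b) A target $j\in G$ first draws a path $\xi$ to $z_G$ from the optimal distribution $\mu_G$ for $\Phi(z;\bar w)$.
It then independently draws a continuation from its optimal distribution $\mu_j$ for $\Phi(z_G;w|_G)$.
Its weighted probability of beginning with $\sigma$ is at most
\[
\bar w_G\,\mu_G(\sigma)+\sum_{\xi\tau=\sigma}\Pr\nolimits_G[\xi]\max_{j'\in G}w_{j'}\mu_{j'}(\tau),
\]
where $\tau$ is nonempty.
Take the maximum over $G$ in the first term and the sum over $G$ in the second, and then sum over $\sigma$.

(c) Fix one shortest path for each edge.
By \eqref{eq:gate}, their concatenations from the root are shortest paths.
The number of distinct initial segments is at most the total length.
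\end{proof}

\subsection{Games with Few Goals}

\begin{lem}[Three Goals]\label{lem:three}
If $k\le3$, then $V=V^\circ$ and \eqref{eq:value} holds.
\end{lem}

\begin{proof}
We first record three properties of $F$.

\emph{(F1) A move changes each $F_x(S)$ by at most one.}
The move replaces the set $A$ of one cut by its complement, so the claim is clear for $|S|\le2$.
Let $S=\{1,2,3\}$.
If $A$ is empty or equals $S$, then only $P_x(S)$ changes, by one.
Otherwise $P_x(S)$ is unchanged and exactly one of $\nu_{12},\nu_{13},\nu_{23}$ changes, by one.

\emph{(F2) $F_x$ is subadditive on disjoint sets.}
This is clear for two singletons.
Up to symmetry, the remaining case follows from
\begin{equation}\label{eq:split}
F_x(12)+F_x(3)=P_x(123)+\alpha-\nu_{12}+\nu_{123}.
\end{equation}

\emph{(F3) $F_x(123)$ is at most half the sum of $F_x$ over the three pairs.}
Indeed, counting each cut gives
\begin{equation}\label{eq:half}
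\tfrac12\sum_{|S|=2}F_x(S)=P_x(123)+\tfrac12(\alpha+\nu_{123}).
\end{equation}

\emph{The Eater.}
Write $u(S)=\sum_{i\in S}u_i$, and call $u\in\mathbb{R}^k$ \emph{feasible at $x$} if $u(S)\le F_x(S)$ for all nonempty $S$.
Suppose that $u$ is feasible at $x$ and the Mover steps to $y$.
We claim that $u-\mathbf a$ is feasible at $y$ for some $\mathbf a\in\Delta$.

Put $e(S)=u(S)-F_y(S)$, so that $e(S)\le1$ by (F1).
Let $e^+$ be $e$ with negative values on singletons replaced by zero.
We need a vector $\mathbf a$ with total one and $\mathbf a(S)\ge e^+(S)$ for every proper subset $S$.
For at most three players, the Bondareva--Shapley theorem~\cite{shapley} says that such a vector exists under two conditions: $e^+$ sums to at most one over each partition into proper subsets, and, if $k=3$, it sums to at most two over the three pairs.
A sum of the first kind is either zero or a sum of values of $e$ on disjoint sets.
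By (F2), the latter is at most the value of $e$ on their union, and hence at most one.
By (F3), the sum over the pairs is at most $2e(123)\le2$.
This proves the claim.

The Eater can therefore start with any $u$ feasible at $0$ and keep $u-(\bb(t)-\bb)$ feasible at $p(t)$.
Since $F_{g_i}(\{i\})=0$, it guarantees
\begin{equation}\label{eq:guar}
J_i\ge b_i+u_i\quad\text{for all $i$, against every Mover.}
\end{equation}

\emph{The Mover.}
We claim that $V^\circ(\one_S)\le F_0(S)$.
For $|S|\le2$, walk to the gate of the bounding box of the goals in $S$ and then separate.
This crosses each cut counted by $P_0(S)$ once, and the same construction works from any source.
For $S=\{1,2,3\}$, first walk to the gate of the bounding box of all three goals.
This costs $\nu_{123}(0)$, reduces $\nu_{123}$ to zero, and leaves the other $\nu_A$ unchanged.
Now write $\one_S$ either as a pair plus a singleton, or as half the sum of the three pairs.
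By Lem.~\ref{lem:route}, \eqref{eq:split} and \eqref{eq:half}, the best of these choices has total cost at most $F_0(S)$.

\emph{The values.}
By \eqref{eq:guar}, linear programming duality and Lem.~\ref{lem:route}(a),
\begin{align*}
V(q)&\ge\max\{q\cdot u:\ u\text{ feasible at }0\}\\
&=\min\Big\{\sum_Sy_SF_0(S):\ y\ge0,\ \sum_Sy_S\one_S=q\Big\}\\
&\ge V^\circ(q)\ge V(q).
\end{align*}
Let $w$ be the right side of \eqref{eq:value}.
The vector $u_i=w-b_i$ is feasible at $0$, so $W\ge w$.
The uniform prior on a minimizing set $S$ gives $W^\circ\le w$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.05]
\draw[gray!40] (-1,0) grid (3,2);
\draw[very thick,blue] (-1,1)--(3,1) (1,1)--(1,2) (2,1)--(2,0);
\draw[very thick,red,->] (0,0)--(0,0.96);
\fill (0,0) circle (2.2pt) node[below] {start};
\fill (-1,1) circle (2.2pt) node[left] {$g_1$};
\fill (1,2) circle (2.2pt) node[above] {$g_2$};
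\fill (2,0) circle (2.2pt) node[below] {$g_3$};
\fill (3,1) circle (2.2pt) node[right] {$g_4$};
\end{tikzpicture}
\caption{The Mover's equilibrium paths in Lem.~\ref{lem:four}. In $\game{3}$ the first move (arrow) is an exaggeration.}
\label{fig:four}
\end{figure}

\begin{lem}[Four Goals]\label{lem:four}
Let $n=2$, $\bb=0$, and
\[g_1=(-1,1),\quad g_2=(1,2),\quad g_3=(2,0),\quad g_4=(3,1).\]
Then $W=U(q)=\frac74$ and $U^\circ(q)\ge W^\circ=2$ for the uniform prior $q$.
Following the tree in Fig.~\ref{fig:four} is an equilibrium strategy of the Mover.
\end{lem}

\begin{proof}
The tree consists of the segment from $g_1$ to $g_4$ and the unit edges joining it to $0$, $g_2$ and $g_3$.
It has seven edges, so it ensures $J^E\le\frac14\sum_iJ_i\le\frac74$ by Rem.~\ref{rem:tree}.

Consider the Eater that eats one unit from $g_i$ when the Mover steps onto $g_i$.
At any other new position $z$ it plays
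\[
\mathbf a=\begin{cases}
(\frac34,0,\frac14,0)&\text{if $z$ is adjacent to $g_1$},\\
(0,\frac34,0,\frac14)&\text{if $z$ is adjacent to $g_2$},\\
(0,0,\frac34,\frac14)&\text{if $z\in\{(1,0),(2,-1)\}$},\\
(0,0,0,1)&\text{if $z\in\{(4,1),(3,2)\}$},\\
(0,0,\frac12,\frac12)&\text{otherwise}.
\end{cases}
\]
The last two positions of a walk to $g_i$ yield at least $\frac74$, unless $i\in\{3,4\}$ and the walk arrives from $(2,1)$ or $(3,0)$.
In that case they yield $\frac32$, and we need another $\frac14$ from an earlier position.
For $i=3$, each of the four possible first moves provides it.
For $i=4$, consider the first visit to the column $z_1=1$.
This visit provides $\frac14$ unless it occurs at $g_2$, in which case the preceding position $(0,2)$ does.
Hence $J_i\ge\frac74$ for every $i$ and every walk.
The two strategies form an equilibrium, and $W=U(q)=\frac74$.

On shortest paths, the possible positions just before $g_1,\dots,g_4$ are, respectively,
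\begin{gather*}
\{(-1,0),(0,1)\},\quad\{(0,2),(1,1)\},\\
\{(1,0)\},\quad\{(2,1),(3,0)\}.
\end{gather*}
These sets are disjoint and contain no goal.
The Eater can therefore spend the last two rounds on the true goal, and Lem.~\ref{lem:red} gives $U^\circ(q)\ge W^\circ\ge2$.
Finally, $W^\circ\le|g_1|=2$.
\end{proof}

\subsection{Mover's Strategy without Exaggeration}
This subsection proves the upper bound in Thm.~\ref{thm:main}.
Constants in $O(\cdot)$ depend only on $n$.
Fix $q$ and an optimal unrestricted plan, and write
\[
f_i(\sigma)=q_i\mu_i(\sigma),\quad M(\sigma)=\max_if_i(\sigma),\quad V=\sum_\sigma M(\sigma).
\]
We decompose the plan into weighted walks, replace pieces of those walks by trees of shortest paths, and join the trees across scales.
The first step is a fractional version of the long-path decomposition of a tree~\cite{bender}, and it loses nothing in cost.

\begin{lem}[Lanes]\label{lem:lanes}
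There is a finite family of walks $\lambda$, called lanes, with lengths $|\lambda|$ and weights $c_\lambda>0$, such that:
\begin{itemize}
\item[(a)] $\sum_\lambda c_\lambda|\lambda|=V$;
\item[(b)] for every $i$ and every integer $1\le r<|g_i|$, the lanes of length at least $r$ that come within distance $r$ of $g_i$ have total weight at least $q_i$.
\end{itemize}
\end{lem}

\begin{proof}
The histories with $M(\sigma)>0$ form a finite forest, in which the children of $\sigma$ are its one-step extensions.
We build weighted downward chains in this forest, processing children before parents.
At $\sigma$, sort the chains that start at its children by decreasing length.
Prepend $\sigma$ to them in this order until weight $M(\sigma)$ has been used, splitting one chain into two weighted copies if necessary.
If the chains run out first, add the one-element chain $(\sigma)$ with the missing weight.

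The last steps of the histories in a final chain form a walk, and these walks are the lanes.
The chains through $\sigma$ have total weight $M(\sigma)$, which proves (a).

Let $G_r(\sigma)$ be the weight of the chains that contain $\sigma$ and at least $r$ later histories.
By construction, $G_0=M$ and
\[
G_r(\sigma)=\min\Big\{M(\sigma),\sum_{\tau\text{ child of }\sigma}G_{r-1}(\tau)\Big\}\qquad(r\ge1).
\]
If $p(\sigma)\ne g_i$, then $f_i(\sigma)$ is the sum of $f_i$ over the children of $\sigma$.
Induction on $r$ therefore gives $G_r(\sigma)\ge f_i(\sigma)$ whenever $|p(\sigma)-g_i|\ge r$.

Now consider the histories that reach distance $r$ from $g_i$ for the first time on their last step.
Their values $f_i(\sigma)$ sum to $q_i$.
None of them extends another, so each chain contains at most one.
Summing $G_r$ over them proves (b).
\end{proof}

Next we introduce a randomly shifted hierarchy of grids, as in~\cite{arora}.
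Let $B=2^m$, where the integer $m\ge1$ will be chosen later.
Choose $J\ge1$ with $3B^J>\max_i|g_i|$, and let $\theta$ be uniform on $\{0,\dots,B^J-1\}^n$.
For $R\in\{1,B,\dots,B^J\}$, the \emph{cells of side $R$} are the boxes
\[\theta+Rz+\{0,\dots,R-1\}^n,\qquad z\in\Z^n .\]
The \emph{children} of a cell of side $R>1$ are its subcells of side $r=R/B$.
For a walk $\omega$, let $\mathcal N(C,\omega)$ be the set of children of $C$ within distance $r$ of $\omega$.
When a cell is used as a target, we mean its gate.

The next lemma is the source of the constant $\frac12$.

\begin{lem}[Straightening a Walk]\label{lem:piece}
Let $R\in\{B,\dots,B^J\}$, and let $\omega$ be a fixed walk of $t\le R$ steps.
Then
\[
\mathbb{E}_\theta\sum_{C\text{ of side }R}\Phi\big(\gamma(C);\one_{\mathcal N(C,\omega)}\big)\le\frac{mt}{2}+O(R).
\]
\end{lem}

\begin{proof}
Let $r=R/B$.
Extend $\omega$ to all integer times by keeping it constant before time $0$ and after time $t$.
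For $\varphi\in\{0,\dots,R-1\}$, start with the time windows $[\varphi-R,\varphi]$ and $[\varphi,\varphi+R]$ and halve them $m$ times.
This gives two binary trees of windows whose leaves have length $r$.
Let $Q_I$ be the bounding box of $\omega(I)$.
These boxes are nested, and we measure edges as in Lem.~\ref{lem:route}(c).

\emph{Step 1: For some $\varphi$, the total length is at most $(m+1)t/2$.}
For a window $I=[a,b]$, put
\[\varepsilon(I)=\tfrac12\big(|\omega(a)|+|\omega(b)|\big)-h(Q_I).\]
A cut that is not crossed during $I$ contributes $0$ to $\varepsilon(I)$.
A cut crossed once contributes $\frac12$, and a cut crossed more often contributes between $0$ and $1$.
Hence $\varepsilon(I)$ is nonnegative and at most half the number of steps taken in $I$.
In particular, the sum of $\varepsilon$ over the windows of any one length is at most $t/2$.

If $I$ has midpoint $c$ and halves $I'$ and $I''$, the two edges below $I$ have total length
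\begin{multline}\label{eq:edges}
h(Q_{I'})+h(Q_{I''})-2h(Q_I)=2\varepsilon(I)-\varepsilon(I')-\varepsilon(I'')\\
+\Big[\,|\omega(c)|-\tfrac12\big(|\omega(a)|+|\omega(b)|\big)\Big].
\end{multline}
Sum this over all windows that are halved.
Then $\varepsilon$ has coefficient $2$ at the roots, $1$ at the other internal windows, and $-1$ at the leaves.
These terms total at most $(m+1)t/2$.

To handle the brackets, choose $\varphi$ uniformly.
For a fixed window length $2\ell$, extend the windows periodically to all of $\Z$.
The added windows have zero bracket, since $\omega$ is constant on them.
Each integer is a midpoint with probability $1/(2\ell)$, so the brackets of this length have expected sum
\[
\frac1{4\ell}\sum_{c\in\Z}\big(\delta(c)-\delta(c+\ell)\big),\qquad\delta(c)=|\omega(c)|-|\omega(c-\ell)|.
\]
This is zero because $\delta$ has finite support.
Some $\varphi$ therefore makes the sum of all brackets nonpositive.
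We fix such a $\varphi$, which does not depend on $\theta$.

\emph{Step 2: Adding a margin.}
Let $Q_I^+$ be $Q_I$ enlarged by $2r$ in both directions of every coordinate.
Every cell of side $r$ within distance $r$ of $\omega$ lies in $Q_I^+$ for some leaf $I$.
We have $0\le h(Q_I)-h(Q_I^+)\le2nr$, and there are fewer than $4B$ edges.
The enlarged trees thus have total length at most $mt/2+O(R)$.

If $I$ has length $\ell$, then $Q_I^+$ has extent at most $5\ell$ in each coordinate.
It therefore meets $O(1)$ cells of side $R$, and it meets more than one with probability at most $5n\ell/R$.

\emph{Step 3: Splitting among the cells.}
For each cell $C$ of side $R$, form a tree with root $C$ and, below it, the nonempty boxes $C\cap Q_I^+$.
Attach each member of $\mathcal N(C,\omega)$ to a box $C\cap Q_I^+$ that contains it, with $I$ a leaf.
By Lem.~\ref{lem:route}(c), it suffices to bound the expected total length of these trees.

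There are $O(1)$ edges leaving the roots, each of length $O(R)$ by \eqref{eq:gate}.
Each of the $2B$ leaf windows receives $O(1)$ cells of side $r$, each by an edge of length $O(r)$.
Both kinds of edges contribute $O(R)$.

It remains to consider the edges below an internal window $I$ of length $\ell$.
If $Q_I^+$ lies in a single cell, these edges occur once, with the lengths counted in Step~2.
Otherwise all their copies together have length $O(\ell)$.
There are $2R/\ell$ windows of length $\ell$, so the expected additional length is at most
\[
\sum_{\ell=2r,4r,\dots,R}\frac{2R}{\ell}\cdot\frac{5n\ell}{R}\cdot O(\ell)=O(R).\qedhere
\]
\end{proof}

\begin{lem}[Removing Exaggeration]\label{lem:upper}
For $k\ge4$, every game with at most $k$ goals and every $q$ satisfy
\[
V^\circ(q)\le\Big(\tfrac12\log_2k+O\Big(\frac{\log_2k}{\log_2\log_2k}\Big)\Big)V(q).
\]
\end{lem}

\begin{proof}
Consider only cells that contain a goal, and put $w(C)=\max\{q_i:g_i\in C\}$.
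Call a cell $C$ of side $R$ \emph{far} if $h(C)\ge3R$.
Subcells of far cells are far, and no cell of side $B^J$ is far.
The \emph{top cell} of $g_i$ is the largest far cell containing it, or $\{g_i\}$ if there is none.
Distinct top cells are disjoint.
Call a cell \emph{active} if $R>1$ and $3R\le h(C)<kR$.

The Mover first walks to the gate of the top cell of its goal.
While its current cell is active, it proceeds to the gate of the child that contains its goal.
Otherwise it walks directly to the goal.
For an active cell $C$, let $\Phi_C$ be the least cost of routing the weights $w(C')$ from $\gamma(C)$ to the children $C'$.
The last cell used for $g_i$ is a single point or has side at most $|g_i|/k$.
Repeated use of Lem.~\ref{lem:route}(a) and (b) gives, for every $\theta$,
\begin{equation}\label{eq:three}
V^\circ(q)\le\sum_{C\text{ top}}w(C)h(C)+\sum_{C\text{ active}}\Phi_C+\frac nk\sum_iq_i|g_i| .
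\end{equation}

\emph{The last term.}
For $s\ge1$, let $Y(s)$ be the sum of $M(\sigma)$ over the histories with $|p(\sigma)|=s$.
Then $\sum_sY(s)\le V$.
Every walk to $g_i$ visits each distance $1,\dots,|g_i|$ from the origin, so
\begin{equation}\label{eq:sphere}
Y(s)\ge q_i\qquad(1\le s\le|g_i|).
\end{equation}
Hence $q_i|g_i|\le V$, and the last term of \eqref{eq:three} is at most $nV$.

\emph{The top cells.}
The parent of a top cell is not far.
A top cell of side $R$ therefore satisfies $R\le h(C)<(n+3)BR$.
By \eqref{eq:sphere},
\[
w(C)h(C)\le2\sum_{h(C)/2<s\le h(C)}Y(s).
\]
The top cells that use a given $s$ in this sum are disjoint, have side greater than $s/((n+3)B)$, and lie within distance $2(n+1)s$ of the origin.
By volume, there are $O(B^n)$ of them.
The first term of \eqref{eq:three} is thus $O(B^n)V$.

\emph{The active cells.}
Fix a side $R>1$ and put $r=R/B$.
Cut each lane of length at least $R$ into \emph{long pieces} with lengths between $R/2$ and $R$.
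Regard each lane with length in $[r,R)$ as one \emph{short piece}.
Each piece $\omega$ inherits the weight $c_\omega$ of its lane.
The pieces do not depend on $\theta$.

Let $C$ be active with side $R$, and let $C'$ be a child.
Lemma~\ref{lem:lanes}(b), applied to a goal of largest weight in $C'$, gives
\[
w(C')\le\sum_{\omega:\ C'\in\mathcal N(C,\omega)}c_\omega .
\]
By Lem.~\ref{lem:route}(a),
\[
\Phi_C\le\sum_\omega c_\omega\,\Phi\big(\gamma(C);\one_{\mathcal N(C,\omega)}\big).
\]
A piece contributes only if it comes within distance $r$ of $C$.
In that case all its points $z$ satisfy
\begin{equation}\label{eq:relevant}
R\le|z|\le(k+n+2)R .
\end{equation}
Call a piece \emph{relevant} if all its points satisfy \eqref{eq:relevant}.
This condition does not depend on $\theta$, so Lem.~\ref{lem:piece} yields
\[
\mathbb{E}_\theta\sum_{\substack{C\text{ active}\\\text{of side }R}}\Phi_C\le\sum_{\omega\text{ relevant}}c_\omega\Big(\frac{m|\omega|}2+O(R)\Big).
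\]

Now sum over $R$.
A short piece contributes $O(B)c_\omega|\omega|$, and each lane is a short piece for at most one $R$.
A long piece contributes at most $(m/2+O(1))c_\omega|\omega|$.
By \eqref{eq:relevant}, a given step of a lane lies in a relevant piece for at most $1+\log_B(k+n+2)$ values of $R$.
By Lem.~\ref{lem:lanes}(a), the expected middle term of \eqref{eq:three} is therefore at most
\[
\Big(\frac m2+O(1)\Big)\Big(1+\frac{\log_2(k+n+2)}m\Big)V+O(B)V .
\]

Taking expectations in \eqref{eq:three}, we obtain
\[
V^\circ(q)\le\Big(\tfrac12\log_2k+O\Big(\frac{\log_2k}{m}+2^{mn}\Big)\Big)V .
\]
Choose $m=\lceil(\log_2\log_2k)/(2n)\rceil$.
Then $2^{mn}\le2^n\sqrt{\log_2k}$, and the lemma follows.
\end{proof}

\subsection{Eater's Strategy against Ambiguity}
It remains to show that a logarithmic loss is unavoidable for a Mover that does not exaggerate, however it randomizes.

\begin{lem}[Ambiguity Is Not Enough]\label{lem:lower}
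For $n\ge2$ and $N\ge2$, there is a game with $\bb=0$ and at most $N^22^N$ goals such that
\[
W^\circ\ge N,\qquad W\le\frac{2(N+2)}{N+1}.
\]
In particular, $W^\circ/W\ge(N-1)/2$.
\end{lem}

\begin{proof}
We work in a coordinate plane, which shortest paths to its points never leave.
Let $D=2^N$.
For $j=1,\dots,N$, \emph{row} $j$ consists of the lattice points $(x,y)$ with $x,y\ge0$ and $x+y=jD$.
All points of these rows are goals, so the number of goals is
\[k=\tfrac12DN(N+1)+N\le N^22^N.\]

Join the origin to $(ND,0)$ along the axis, and join the goals of row $j$ by a staircase of $2jD$ steps.
The result is connected and has at most $DN(N+2)$ edges.
Applying Rem.~\ref{rem:tree} to a spanning tree gives
\begin{equation}\label{eq:rows}
W\le\frac{DN(N+2)}{k}\le\frac{2(N+2)}{N+1}.
\end{equation}

For the bound on $W^\circ$, by Lem.~\ref{lem:red} it suffices to play against shortest paths, which move only right and up.
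Suppose that the Mover is at $(x,y)$.
Let $\ell\in\{1,\dots,D\}$ be the number of steps to the next row, and let $\eta$ be the unique power of two in $(\ell/2,\ell]$.
After the move, the Eater takes one whole unit from the goal
\[
\begin{cases}
(x+\eta,\ y+\ell-\eta)&\text{if the move was \texttt{right}},\\
(x+\ell-\eta,\ y+\eta)&\text{if the move was \texttt{up}}.
\end{cases}
\]

Fix a shortest path to a goal $g$, and consider its last $D$ steps.
Before each of them, the displacement $(X,Y)=g-p(t)$ satisfies $X+Y=\ell$.
The quantity $\max(X,Y)$ starts at $D/2$ or more and decreases to zero, by at most one per step.
For each $s\in\{0,\dots,N-1\}$, some step therefore lowers it from $2^s$ to $2^s-1$.
By symmetry, suppose that this step is \texttt{right}.
Then $X=2^s>Y$ before the step, so $2^s\in(\ell/2,\ell]$ and $\eta=X$.
The Eater thus eats from $g$.
This happens in $N$ distinct rounds, so $W^\circ\ge N$.

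The last assertion follows from $N(N+1)\ge(N-1)(N+2)$.
\end{proof}

This completes the proof of Thm.~\ref{thm:main}.

\section{Numerical Illustration}

\paragraph*{One exaggerating step}
In Fig.~\ref{fig:four}, the Mover takes shortest paths to $g_1$, $g_2$ and $g_4$.
It reaches $g_3$ in four steps, although two would suffice.
Three of these four steps are shared with the path to $g_4$, so only one history is specific to $g_3$.
Adding the direct path to $g_3$ instead would create two such histories.
The detour lengthens the trip but reduces the number of histories from eight to seven, and the Eater's payoff falls from $2$ to $\frac74$.

\paragraph*{Many goals}
In Lem.~\ref{lem:lower}, the Mover can head along the axis for the goal at the end of the correct row, and then sweep along that row until it meets its true goal.
This is the familiar tactic of visiting a decoy first~\cite{masters}.
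Table~\ref{tab:rows} evaluates the bound $W^\circ\ge N$ and the first inequality of \eqref{eq:rows}.
With exaggeration the Eater's payoff stays bounded, and without it the payoff grows without limit.

\begin{table}[h]
\centering
\caption{Bounds for the games of Lem.~\ref{lem:lower}.}
\label{tab:rows}
\begin{tabular}{rrccc}
\hline
$N$&goals&$W^\circ$ at least&$W$ at most&gain at least\\
\hline
4&164&4&2.35&1.70\\
6&1350&6&2.28&2.63\\
10&56330&10&2.19&4.58\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
On an obstacle-free grid, exaggeration is useless against a rational Eater when there are at most three goals, and it can be strictly useful when there are four.
In each fixed dimension of at least two, its largest possible gain with $k$ goals is $(\frac12+o(1))\log_2k$.
These conclusions hold for both the worst-case and the Bayesian objective, so the absence of exaggeration in~\cite{eater} comes from the number of goals and the geometry of the grid.
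Theorem~\ref{thm:main} does not identify the second-order term of the gain.
That term, and the behavior of the gain when the dimension grows with $k$, remain open.

\end{document}
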